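\documentclass[leqno]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm,mathrsfs}

\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\W}{\mathscr{W}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\ud}{\mathrm{d}}
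\newcommand{\vep}{\varepsilon}

\title[The possible tail measures of moving averages]{The possible tail measures of moving average processes with heavy-tailed innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask which measures on sequence space can appear as the limit in the regular variation of an MA($\infty$) process. The innovations are i.i.d.\ with balanced regularly varying tails of index $\alpha$, and the coefficients need only make Kolmogorov's three series converge absolutely. For a fixed innovation law there are two possibilities. Either a limit, whenever it exists, is the classical one, or every shift-invariant tail measure of index $\alpha$ compatible with the tail balance occurs. The second case holds, for instance, if $\alpha<2$, the innovations are suitably centered and $E|Z_0|^\alpha<\infty$. In that case one can also prescribe an infinite sequence of such tail measures as successive hidden limits, or prescribe the cluster law of the limiting point process; for $\alpha<2$ the sample autocorrelations can have random limits. We also give a necessary and sufficient condition on the innovation law for all of these moving averages to be regularly varying.
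\end{abstract}

\maketitle

\section{Introduction}

This paper determines the range of joint regular variation available to moving average processes
\begin{equation}\label{ma}
X_k=\sum_{j=0}^\infty\psi_jZ_{k-j},\quad k\in\bbZ,
\end{equation}
with constant coefficients and i.i.d.\ innovations satisfying $P[|Z_0|>x]=x^{-\alpha}L(x)$, where $L$ is slowly varying. The classical picture is that an extreme path of $\bX=(X_k,k\in\bbZ)$ is a large multiple of a shift of the coefficient sequence $\psi$. The marginal tail was found in \cite{cline} and the point process limit in \cite{dr85}. Mikosch and Samorodnitsky \cite{ms} and Hult and Samorodnitsky \cite{hs} reduced the assumption on the coefficients to $\sum|\psi_j|^{\alpha-\vep}<\infty$ for $\alpha\le2$ and $\sum\psi_j^2<\infty$ for $\alpha>2$, with centered innovations if $\alpha>1$; see \cite{meinguet,bps} for the corresponding tail process and clusters. The appendix of \cite{ms} also gives the marginal tail of a convergent series with $\sum|\psi_j|^\alpha<\infty$ when $L$ is submultiplicative or almost decreasing. All of this work gives sufficient conditions for one and the same limit.

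Resnick and Roy \cite{rr} put the picture in sequence space. For non-negative moving averages they proved regular variation of the whole path under a summability condition, and they found infinitely many hidden regular variation properties when the order is finite. For infinite order they met an obstacle: the cone of paths generated by a single innovation need not be closed. Its missing limit points are the shapes which an innovation in the remote past leaves near time zero. Can these points carry the limit measure? If so, which limit measures, and which hidden limit measures, can a moving average have?

We answer the question about limit measures assuming only tail balance and absolute convergence of Kolmogorov's three series for \eqref{ma}. For each innovation law, either no limit other than the classical one is possible, or \emph{every} shift-invariant tail measure of index $\alpha$ compatible with the tail balance is the limit for some $\psi$ (Theorem \ref{thm:all}). In the second case any sequence of such measures can be made to appear as the successive hidden limits of one moving average, each restricted to the complement of the earlier supports (Theorem \ref{thm:hidden}). Alternatively, the point process of extremes can be given an arbitrary cluster law with finite $\alpha$-th moment in $\ell^\alpha$ (Theorem \ref{thm:pp}). For $\alpha<2$ the sample autocorrelations can then have random limits, a behavior which has been used to distinguish nonlinear from linear heavy-tailed models \cite{dr96,dm}. We also characterize the innovation laws for which all the moving averages under consideration are regularly varying (Theorem \ref{thm:rigid}).

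The conditions are simple when $\alpha<1$, or $\alpha=1$ and $Z_0$ is symmetric, or $1<\alpha<2$ and $EZ_0=0$. Every convergent moving average is then regularly varying if and only if $L(xy)\le CL(x)L(y)$ for some $C$ and all $x,y\ge1$. So the submultiplicativity condition of \cite{ms} is necessary. On the other hand, all compatible tail measures occur as soon as $\liminf_{x\to\infty}L(x)=0$. For $L(x)\sim c(\log x)^\beta$ the first conclusion holds when $\beta\ge0$ and the second when $\beta<0$, so Pareto tails lie exactly on the boundary.

Jan\ss en \cite{janssen} and Dombry, Hashorva and Soulier \cite{dhs} showed that every shift-invariant tail measure belongs to \emph{some} stationary sequence, using max-stable processes and Poisson particle systems; see also \cite{ps}. Here the sequence is a causal linear filter of a given scalar noise. The closest precedent we know for the method is the work of Bickel and B\"uhlmann \cite{bb}, who showed that the closure of the class of linear processes is very large by writing trajectories of other processes into the coefficients. In their work the filter and the innovation law vary along an approximating sequence, whereas our statements concern one fixed process. The construction for Theorem \ref{thm:rigid}(ii) follows the pattern of Doeblin's universal laws \cite[Section XVII.9]{feller}. Approximation of the tail of a weighted sum by the sum of the tails appears in \cite{olvera}, and the three series condition is used in \cite{bjl} to study partial sums.

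Section 2 fixes the notions of convergence and of tail measure. In Section 3.1 we define the process and reduce its tail behavior to that of single innovations. Section 3.2 shows that the tail measures of finite order moving averages are dense, and explains how to join finite filters together. Sections 3.3, 3.4 and 3.5 treat, in turn, the possible limit measures, the existence of a limit, and point processes.

\section{Basics of $\M_{\mathbb O}$-convergence and tail measures}

We recall what is needed from \cite{lrr,dhs} and introduce a convenient class of test functions. Throughout, $\mu(f)=\int f\,\ud\mu$ and $I\{\cdot\}$ denotes an indicator.

\subsection{$\M_{\mathbb O}$-convergence in sequence space}

Let $\bS=\R^{\bbZ}$, with the metric used in \cite{rr},
\[
d(\bx,\by)=\sum_{k\in\bbZ}2^{-|k|-1}\,(|x_k-y_k|\wedge1).
\]
Write $\zero$ and $\one$ for the constant sequences $0$ and $1$, and $\be_k$ for the unit vectors. The shift is $(\sigma\bx)_k=x_{k+1}$, and $|\bx|_m=\max_{|k|\le m}|x_k|$.

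For a closed set $\bC\ni\zero$ let $\bC^r=\{\bx:d(\bx,\bC)<r\}$. The space $\M(\bS\setminus\bC)$ consists of the Borel measures on $\mathbb O=\bS\setminus\bC$ which are finite outside every $\bC^r$. In this space $\mu_t\to\mu$ means that $\mu_t(g)\to\mu(g)$ for each bounded continuous $g\ge0$ vanishing on some $\bC^r$. Limits are unique, and it suffices to test with uniformly continuous $g$ \cite[Section 2]{lrr}.

For $m\ge1$ let $\F_m$ be the set of functions $f:\bS\to[0,m]$ such that
\[
|f(\bx)-f(\by)|\le m|\bx-\by|_m,\qquad f(\bx)=0\ \text{ if }|\bx|_m\le1/m.
\]
These sets increase with $m$. Put $\F=\bigcup_m\F_m$ and $\|\mu\|_m=\sup_{f\in\F_m}|\mu(f)|$, where $\mu$ may be a difference of measures. We shall often use the bound
\begin{equation}\label{fbound}
f(\bx)\le m\sum_{|k|\le m}I\{|x_k|>1/m\},\qquad f\in\F_m.
\end{equation}

\begin{lemma}\label{lem:test}
Let $\mu_t,\mu\in\M(\bS\setminus\bC)$. Then $\mu_t\to\mu$ if and only if $\mu_t(f)\to\mu(f)$ for every $f\in\F$ which vanishes on some $\bC^r$. For $\bC=\{\zero\}$ this means every $f\in\F$.
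\end{lemma}

\begin{proof}
Only sufficiency needs proof. Let $g\ge0$ be bounded, uniformly continuous and zero on $\bC^r$. Let $\pi_m$ replace the coordinates with $|k|>m$ by zero, so that $d(\bx,\pi_m\bx)\le2^{-m}$. Fix $m_0$ with $2^{-m_0}\le r/8$. The function
\[
f_0(\bx)=1\wedge\frac8r\Big(d(\pi_{m_0}\bx,\bC)-\frac r4\Big)_+
\]
belongs to $\F$, vanishes on $\bC^{r/8}$ and equals $1$ outside $\bC^{r/2}$. The Lipschitz functions $g_\lambda=\inf_{\by}\{g(\by)+\lambda d(\cdot,\by)\}$ lie between $0$ and $g$ and converge uniformly to $g$ as $\lambda\to\infty$. Given $\vep>0$, take $\lambda$ and then $m$ large. Then $f=g_\lambda\circ\pi_m$ belongs to $\F$, vanishes on $\bC^{r/2}$ and satisfies $|f-g|\le\vep f_0$. Hence $\limsup|\mu_t(g)-\mu(g)|\le2\vep\mu(f_0)$.
\end{proof}

\subsection{Regular variation and tail measures}

Fix $\alpha>0$ and $p\in[0,1]$.

\begin{definition}
A tail measure is a shift-invariant Borel measure $\nu$ on $\bS\setminus\{\zero\}$ with $\nu(\lambda\,\cdot)=\lambda^{-\alpha}\nu$ for $\lambda>0$ and $\nu\{|x_0|>1\}=1$. A stationary sequence $\bX$ is regularly varying with tail measure $\nu$ if, as $u\to\infty$,
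\begin{equation}\label{rv}
\frac{P[\bX/u\in\cdot\,]}{P[|X_0|>u]}\to\nu\quad\text{in }\M(\bS\setminus\{\zero\}).
\end{equation}
\end{definition}

The restriction of $\nu$ to $\{|x_0|>1\}$ is the law of the tail process of \cite{bs}. If \eqref{rv} holds, possibly along a sequence, with some other denominator, then that denominator is asymptotic to $P[|X_0|>u]$, because $\nu\{|x_0|=1\}=0$. By \eqref{fbound}, every tail measure satisfies
\[
\|\nu\|_m\le C_m:=(2m+1)m^{1+\alpha}.
\]
We speak of \emph{hidden} regular variation if $P[\bX/u\in\cdot\,]/h(u)$ has a non-zero limit in $\M(\bS\setminus\bC)$, where $h$ is regularly varying and $\bC$ is a closed cone containing the support of $\nu$. The scaling function $b$ of \cite{rr} is related to $h$ by $t\,h(b(t))\to1$.

For a measure $\nu$ on $\R$ or $\bS$ let $\check\nu(A)=\nu(-A)$ and $\nu^{[p]}=p\nu+(1-p)\check\nu$. Set
\[
\T_p=\{\nu^{[p]}:\nu\text{ is a tail measure}\},
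\]
and let $\T_p^+$ be the subset obtained from those $\nu$ which are concentrated on $[0,\infty)^\bbZ$. Thus $\T_1$ contains all tail measures and $\T_{1/2}$ all symmetric ones.

Let $\nu_\alpha$ be the measure on $(0,\infty)$ with $\nu_\alpha(z,\infty)=z^{-\alpha}$. For $f\ge0$ with $f(\zero)=0$ and $\phi\in\bS$ define
\[
\hat f(\bx)=\int f(z\bx)\,\nu_\alpha^{[p]}(\ud z),\qquad \nu_\phi(f)=\sum_{i\in\bbZ}\hat f(\sigma^i\phi).
\]
Then $\hat f(\lambda\bx)=\lambda^\alpha\hat f(\bx)$ for $\lambda>0$. If $f\in\F_m$ and $|\bx|_m,|\by|_m\le B$, then
\begin{equation}\label{fhat}
\hat f(\bx)\le m^{1+\alpha}|\bx|_m^\alpha,\qquad
|\hat f(\bx)-\hat f(\by)|\le m\int_{1/(mB)}^\infty(1\wedge z|\bx-\by|_m)\,\nu_\alpha(\ud z).
\end{equation}
The measure $\nu_\phi$ lives on the multiples of shifts of $\phi$, and it gives $\{|x_0|>1\}$ the mass $\|\phi\|_{\ell^\alpha}^\alpha=\sum_k|\phi_k|^\alpha$. We call the tail measure of \eqref{ma} \emph{classical} if $\psi\in\ell^\alpha$ and the tail measure is $\nu_\psi/\|\psi\|_{\ell^\alpha}^\alpha$. Here and below $\psi_j=0$ for $j<0$.

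\section{Main results}

\subsection{Definition of the MA($\infty$) process and reduction to single innovations}

Let $Z,Z_i$, $i\in\bbZ$, be i.i.d.\ real random variables, and set
\[
\Fb(x)=P[|Z|>x],\qquad \Phi(a)=E[(aZ)^2\wedge1]+\big|E[aZ\,I\{|aZ|\le1\}]\big|,
\]
with the convention $\Fb(u/0)=0$. We assume throughout that
\begin{itemize}
\item[(A1)] $\Fb(x)=x^{-\alpha}L(x)$ with $L$ slowly varying, and $P[Z>x]/\Fb(x)\to p$.
\end{itemize}
A sequence $\psi=(\psi_j,j\ge0)$ is called \emph{admissible} if
\begin{itemize}
\item[(A2)] $\psi_0\ne0$ and $\sum_j\Phi(\psi_j)<\infty$.
\end{itemize}
By the three series theorem \eqref{ma} then converges almost surely, and $\bX=\sum_iZ_i\sigma^{-i}\psi$ coordinatewise. In the non-negative setting of \cite{rr}, the summability in (A2) is also necessary for convergence. We record four elementary facts.
\begin{itemize}
\item[(C1)] $\Fb(1/|a|)\le\Phi(a)$, $\lim_{a\to0}\Phi(a)=0$, and $\Phi(\lambda a)\le2(1\vee\lambda^2)\Phi(a)$.
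\item[(C2)] If $c_j\ge0$, the $a_j\ge0$ are bounded and $0<\sum_jc_j\Fb(1/a_j)<\infty$, then $u\mapsto\sum_jc_j\Fb(u/a_j)$ is regularly varying with index $-\alpha$.
\item[(C3)] As $y\to\infty$, $Ef(Z\bx/y)/\Fb(y)\to\hat f(\bx)$ uniformly in $f\in\F_m$ and $|\bx|_m\le B$, for any fixed $m$ and $B$.
\item[(C4)] Suppose that $\alpha<1$, or that $\alpha=1$ and $Z$ is symmetric, or that $1<\alpha<2$ and $EZ=0$. We call this the \emph{standard case}. Then $\Phi(a)\asymp\Fb(1/a)$ for $0<a\le1$, so that $\sum_j\Phi(\psi_j)<\infty$ is equivalent to almost sure convergence of \eqref{ma}.
\end{itemize}
For the last part of (C1), compare $E[\lambda aZ\,I\{|\lambda aZ|\le1\}]$ with $\lambda E[aZ\,I\{|aZ|\le1\}]$. They differ by at most $P[|aZ|>1]$ if $|\lambda|\le1$, and by at most $\lambda^2E[(aZ)^2\wedge1]$ otherwise. Fact (C2) holds because $\Fb(\lambda u/a_j)/\Fb(u/a_j)\to\lambda^{-\alpha}$ uniformly over the $j$ with $a_j>0$. In (C3) the functions $z\mapsto f(z\bx)$ are uniformly bounded, uniformly Lipschitz and zero for $|z|\le1/(mB)$, and weak convergence of finite measures on $\{|z|\ge1/(mB)\}$ is uniform over such a class. Fact (C4) is Karamata's theorem \cite{bgt}.

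By (C1), admissible coefficients tend to zero. So by (C2),
\[
H(u)=\sum_{j\ge0}\Fb(u/|\psi_j|)
\]
is regularly varying with index $-\alpha$. It may be of larger order than $\Fb$. For hidden limits it will matter that the error in the next lemma is nevertheless $o(\Fb)$.

\begin{lemma}\label{lem:jump}
For admissible $\psi$ and every $m$, as $u\to\infty$,
\[
\sup_{f\in\F_m}E\Big|f(\bX/u)-\sum_{i\in\bbZ}f(Z_i\sigma^{-i}\psi/u)\Big|=o(\Fb(u)).
\]
In particular $P[|X_0|>u]\sim H(u)$.
\end{lemma}

\begin{proof}
Put $\xi_i=Z_i\sigma^{-i}\psi$ and $c_i=|\sigma^{-i}\psi|_m$. Each $c_i$ equals one of the numbers $|\psi_{k-i}|$, $|k|\le m$. Hence
\begin{equation}\label{ci}
A:=\sum_i\Phi(c_i)<\infty,\qquad \sum_iP[|\xi_i|_m>y]\le(2m+1)H(y).
\end{equation}
Let $v=u^{3/4}$, and take $u$ so large that $u^{-1/8}\le1/(2m)$. Let $N$ be the number of $i$ with $|\xi_i|_m>v$, which is almost surely finite, and let $\mathbf W=\sum_i\xi_iI\{|\xi_i|_m\le v\}$.

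For $|k|\le m$ we can write $W_k/v=\sum_i\theta_i\eta_i$, with constants $|\theta_i|\le1$ and $\eta_i=(c_iZ_i/v)I\{|c_iZ_i|\le v\}$. Since $e^x\le1+x+x^2$ on $[-1,1]$, (C1) gives
\[
Ee^{\pm\theta_i\eta_i}\le1+\Phi(c_i/v)\le e^{2\Phi(c_i)}.
\]
By independence and Fatou's lemma $Ee^{\pm W_k/v}\le e^{2A}$. Therefore
\begin{equation}\label{small}
P[|\mathbf W|_m>u^{7/8}]\le2(2m+1)e^{2A}\exp(-u^{1/8}).
\end{equation}

Let $\Delta$ be the absolute difference in the statement. As $f(\xi_i/u)=0$ whenever $|\xi_i|_m\le v$, we have $\Delta\le m(1\vee N)$. So
\[
E[\Delta\,I\{N\ge2\}]\le mE[N(N-1)]\le m(2m+1)^2H(v)^2=u^{-3\alpha/2+o(1)}.
\]
The event $\{N\le1,\ |\mathbf W|_m>u^{7/8}\}$ contributes at most $m$ times \eqref{small}. Now suppose that $|\mathbf W|_m\le u^{7/8}$. If $N=0$, then $\Delta=0$. If $N=1$ and $i$ is the exceptional index, then $\bX=\xi_i+\mathbf W$ and
\[
\Delta\le mu^{-1/8}I\{|\xi_i|_m>u/(2m)\}.
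\]
By \eqref{ci} this case contributes at most $u^{-\alpha-1/8+o(1)}$. None of these bounds depends on $f$, and $\Fb(u)=u^{-\alpha+o(1)}$. This proves the first claim. For the second, enclose $I\{|x_0|>1\}$ between Lipschitz functions of $|x_0|$, and use the regular variation of $H$ together with $\Fb=O(H)$.
\end{proof}

\subsection{Approximation by finite order moving averages}

A \emph{word} is a non-zero element of $\bS$ with finite support. For a word $\phi$ put
\[
\Lambda_u^\phi(f)=\sum_{i\in\bbZ}Ef(Z\sigma^i\phi/u),\qquad K(\phi)=2\sum_{l:\,\phi_l\ne0}(1\vee\phi_l^2).
\]
For $a>0$ we have $\Lambda_u^{a\phi}=\Lambda_{u/a}^\phi$. By (C1) and (C3),
\begin{equation}\label{word}
\sum_l\Phi(a\phi_l)\le K(\phi)\Phi(a),\qquad \lim_{y\to\infty}\big\|\Lambda_y^\phi/\Fb(y)-\nu_\phi\big\|_m=0.
\end{equation}

The first lemma is the analogue for tail measures of the density of periodic orbit measures among shift-invariant probability measures.

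\begin{lemma}\label{lem:dense}
Let $\mu\in\T_p$, $c>0$, $m\ge1$ and $\vep>0$. There is a word $\phi$ with rational entries such that $\|\nu_\phi-c\mu\|_m<\vep$. If $\mu\in\T_p^+$, then $\phi$ can be taken non-negative.
\end{lemma}

\begin{proof}
Write $\mu=\nu^{[p]}$. For $n>2m$ let $\bx^{(n)}$ agree with $\bx$ on $\{1,\dots,n\}$ and vanish elsewhere; we identify it with a point of $\R^n$. On $\R^n\setminus\{0\}$ the image of $\nu$ under $\bx\mapsto\bx^{(n)}$ is homogeneous, and it is finite outside the unit ball. In polar coordinates it is thus $\nu_\alpha\times S_n$ for a finite measure $S_n$ on the unit sphere. For $f\in\F_m$ it follows that
\[
\int\nu_\theta(f)\,S_n(\ud\theta)=\sum_{i\in\bbZ}\int f(\sigma^i\bx^{(n)})\,\mu(\ud\bx).
\]
By shift invariance, the $n-2m$ terms with $m<i\le n-m$ are equal to $\mu(f)$. At most $4m$ other terms are non-zero, and each is at most $C_m$ by \eqref{fbound}. Hence
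\[
\Big\|\frac cn\int\nu_\theta\,S_n(\ud\theta)-c\mu\Big\|_m\le\frac{6mcC_m}n.
\]
Fix $n$ so that the right side is less than $\vep/2$.

By \eqref{fhat}, the map $\theta\mapsto\nu_\theta$ is continuous on $\R^n$ for $\|\cdot\|_m$. Since the sphere is compact, $(c/n)\int\nu_\theta\,S_n(\ud\theta)$ can be approximated by finite sums $\sum_rc_r\nu_{\theta_r}=\sum_r\nu_{c_r^{1/\alpha}\theta_r}$ with $c_r>0$. After a small perturbation we obtain rational words $\phi_1,\dots,\phi_q$ with $\|\sum_r\nu_{\phi_r}-c\mu\|_m<\vep$. Let $\phi$ consist of these words written one after another and separated by $2m$ zeros. No interval of $2m+1$ integers meets two of them, so $\nu_\phi(f)=\sum_r\nu_{\phi_r}(f)$ for $f\in\F_m$. If $\nu$ is concentrated on $[0,\infty)^\bbZ$, all the words can be chosen non-negative.
\end{proof}

We now join infinitely many words into one filter. Let $\bw_1,\bw_2,\dots$ be words, and let $\gamma_s\to\infty$ be positive integers, called the \emph{gaps}. Put $\bw_0=\be_0$, $t_0=0$ and
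\begin{equation}\label{splice}
\psi=\sum_{s\ge0}\sigma^{-t_s}\bw_s .
\end{equation}
Here $t_s$ is chosen so that the first non-zero entry of the $s$-th summand follows the last non-zero entry of the previous summand after exactly $\gamma_s$ zeros. We say that $\psi$ is obtained by \emph{splicing} the words. Unless stated otherwise, $\gamma_s=s$.

\begin{lemma}\label{lem:splice}
If $\sum_s\sum_l\Phi(w_{s,l})<\infty$, then \eqref{splice} is admissible and, for each $f\in\F$,
\[
Ef(\bX/u)=\sum_{s\ge1}\Lambda_u^{\bw_s}(f)+O(\Fb(u)).
\]
\end{lemma}

\begin{proof}
Admissibility is clear. Let $f\in\F_m$. Since $\gamma_s\to\infty$, all but finitely many intervals $[i-m,i+m]$ meet the support of at most one summand of \eqref{splice}. For those $i$ we have $f(z\sigma^i\psi)=\sum_{s\ge0}f(z\sigma^{i-t_s}\bw_s)$ for all $z$. For each remaining $i$, both sides have expectation $O(\Fb(u))$ at $z=Z/u$. Also $\Lambda_u^{\bw_0}(f)=O(\Fb(u))$. Sum over $i$ and apply Lemma \ref{lem:jump}.
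\end{proof}

\subsection{The possible limit measures and hidden limit measures}

Consider the following property of the law of $Z$.
\begin{itemize}
\item[(U)] There are $a_j>0$, $j\ge1$, with $\sum_j\Phi(a_j)<\infty$ and $\displaystyle\lim_{u\to\infty}\sum_j\Fb(u/a_j)/\Fb(u)=\infty$.
\end{itemize}
Such $a_j$ tend to zero, and removing finitely many of them does not affect (U).

\begin{theorem}\label{thm:hidden}
Assume {\rm(A1)} and {\rm(U)}, and let $\mu_0,\mu_1,\ldots\in\T_p$. There are an admissible $\psi$ and functions $h_0,h_1,\dots$, regularly varying with index $-\alpha$, such that $h_{k+1}=o(h_k)$, $\Fb=o(h_k)$ and
\begin{equation}\label{expansion}
Ef(\bX/u)=\sum_{l=0}^kh_l(u)\mu_l(f)+O(h_{k+1}(u))
\end{equation}
for all $k\ge0$ and $f\in\F$. Consequently, with $\bC_k=\{\zero\}\cup\bigcup_{l<k}\operatorname{supp}\mu_l$,
\begin{equation}\label{hrv}
\frac{P[\bX/u\in\cdot\,]}{h_k(u)}\to\mu_k|_{\bS\setminus\bC_k}\quad\text{in }\M(\bS\setminus\bC_k),\qquad k\ge0.
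\end{equation}
If all $\mu_k$ belong to $\T_p^+$, then $\psi$ can be taken non-negative.
\end{theorem}

\begin{remark}
Thus $\bX$ has tail measure $\mu_0$, and \eqref{hrv} is a hidden regular variation property for each $k\ge1$ with $\mu_k(\bS\setminus\bC_k)>0$. For example, let $\mu_k$ be the normalized $\nu_{\be_0+\dots+\be_k}$. Then extremes are isolated to first order, and runs of $2,3,\dots$ equal values appear at the successive hidden levels. All the levels have index $\alpha$, whereas those found in \cite{rr} for finite order have indices $\alpha,2\alpha,3\alpha,\dots$. As another example, let $\mu_0$ be the normalized $\nu_\phi$ with $\phi_j=2^jI\{j\le0\}$. We get a causal moving average with the tail process of a non-causal autoregression.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:hidden}]
The sets $\T_p$ and $\T_p^+$ are convex. So for each $n\ge1$ Lemma \ref{lem:dense} gives a word $\phi_n$, non-negative if all $\mu_k\in\T_p^+$, with
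\[
\Big\|\nu_{\phi_n}-\sum_{l=0}^nn^{n-l}\mu_l\Big\|_n\le1.
\]
Take $(a_j)$ from (U). By \eqref{word} we can choose $J_1<J_2<\cdots$ so that
\begin{gather}
(K(\phi_n)+n^n)\sum_{j\ge J_n}\Phi(a_j)\le2^{-n},\label{J1}\\
\big\|\Lambda_y^{\phi_n}/\Fb(y)-\nu_{\phi_n}\big\|_n\le1\qquad\text{whenever }j\ge J_n\text{ and }y\ge1/a_j.\label{J2}
\end{gather}
Let $n(j)=n$ for $J_n\le j<J_{n+1}$, and splice the words $a_j\phi_{n(j)}$, $j\ge J_1$. The resulting $\psi$ is admissible by \eqref{word} and \eqref{J1}. For $u\ge1$ define
\[
h_k(u)=\sum_{j\ge J_1}n(j)^{n(j)-k}\,\Fb(u/a_j).
\]
This is finite by (C1) and \eqref{J1}, and regularly varying by (C2). All but finitely many of the weights are at least $1$, so $\Fb=o(h_k)$ by (U). For each $N$ we have $h_{k+1}\le h_k/N+O(\Fb)$, and therefore $h_{k+1}=o(h_k)$.

Fix $k$ and $f\in\F_m$, where we may assume $m\ge k+2$. If $j\ge J_m$, $n=n(j)$ and $u\ge1$, then \eqref{J2} and the choice of $\phi_n$ give
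\[
\Big|\frac{\Lambda_u^{a_j\phi_n}(f)}{\Fb(u/a_j)}-\sum_{l=0}^kn^{n-l}\mu_l(f)\Big|
\le2+C_m\sum_{l=k+1}^nn^{n-l}\le(2+2C_m)\,n^{n-k-1}.
\]
Multiply by $\Fb(u/a_j)$ and sum over $j\ge J_m$. The finitely many omitted indices contribute $O(\Fb(u))$ to each of the sums involved. Lemma \ref{lem:splice} now yields \eqref{expansion}. If $f$ vanishes on $\bC_k$, then $\mu_l(f)=0$ for $l<k$, so \eqref{hrv} follows from Lemma \ref{lem:test}.
\end{proof}

We can now show that a single non-classical example produces all the others.

\begin{theorem}\label{thm:all}
For an innovation law satisfying {\rm(A1)}, the following are equivalent.
\begin{itemize}
\item[(i)] For some admissible $\psi$, the process $\bX$ is regularly varying with a tail measure which is not classical.
\item[(ii)] Property {\rm(U)} holds.
\item[(iii)] Every $\mu\in\T_p$ is the tail measure of $\bX$ for some admissible $\psi$.
\end{itemize}
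They hold if $\liminf_{a\downarrow0}a^{-\alpha}\Phi(a)=0$. In the standard case they therefore hold if $\liminf_{x\to\infty}L(x)=0$, and in particular if $E|Z|^\alpha<\infty$.
\end{theorem}

\begin{proof}
Theorem \ref{thm:hidden} shows that (ii) implies (iii). The measure $f\mapsto\hat f(\one)$ belongs to $\T_p$ and lives on constant sequences, so it is not classical for any $\psi$. Hence (iii) implies (i).

Assume (i), with tail measure $\mu$. If $\psi\notin\ell^\alpha$, then $H/\Fb\to\infty$ by Fatou's lemma, and (U) holds with the non-zero $|\psi_j|$. So suppose that $c=\|\psi\|_{\ell^\alpha}^\alpha<\infty$, and let
\[
\kappa=\liminf_{u\to\infty}H(u)/\Fb(u).
\]
Fatou's lemma gives $\kappa\ge c$. We claim that $\kappa>c$.

Otherwise $H(u_n)/\Fb(u_n)\to c$ along some sequence $u_n\to\infty$. By Lemma \ref{lem:jump}, (C3) and Fatou's lemma,
\begin{equation}\label{dom}
c\mu(f)=\lim_n\frac{Ef(\bX/u_n)}{\Fb(u_n)}\ge\nu_\psi(f),\qquad f\in\F.
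\end{equation}
Given $f\in\F_m$, let $g(\bx)=\sum_{|k|\le m}\chi(|x_k|)$, where $\chi\ge0$ is Lipschitz, vanishes near $0$ and equals $m$ on $[1/m,\infty)$. By \eqref{fbound}, $g-f\in\F$. Under both $c\mu$ and $\nu_\psi$, the image measure of $|x_k|$ on $(0,\infty)$ is $c\nu_\alpha$, so $c\mu(g)=\nu_\psi(g)$. Applying \eqref{dom} to $g-f$ shows that equality holds in \eqref{dom}. By Lemma \ref{lem:test} and uniqueness of limits, $c\mu=\nu_\psi$. This contradicts (i) and proves the claim.

It follows that for every $N$,
\[
\liminf_{u\to\infty}\sum_{j\ge N}\Fb(u/|\psi_j|)/\Fb(u)\ge\kappa-c>0.
\]
Choose $N_l$ with $\sum_{j\ge N_l}\Phi(\psi_j)\le2^{-l}$. Form a sequence containing the number $|\psi_j|$ once for each pair $(l,j)$ with $l\ge1$, $j\ge N_l$ and $\psi_j\ne0$. By Fatou's lemma for the sum over $l$, this sequence satisfies (U).

Finally, suppose that $\liminf_{a\downarrow0}a^{-\alpha}\Phi(a)=0$. For each $n$ pick $a\in(0,1]$ with $\Phi(a)\le2^{-n}a^\alpha$ and repeat it $\lceil a^{-\alpha}\rceil$ times. The resulting sequence has $\sum\Phi(a_j)\le2$ and $\sum a_j^\alpha=\infty$, so (U) follows from Fatou's lemma. The last assertion follows from (C4), since $E|Z|^\alpha<\infty$ implies $L(x)\to0$.
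\end{proof}

\begin{remark}
(i) No measure outside $\T_p$ can be the tail measure $\mu$ of $\bX$. To see this, let $\Lambda_u^+(f)=\sum_iEf(|Z|\sigma^i\psi/u)$ for $f\in\F_m$. Apply (C3) to both $Z$ and $|Z|$, with $\bx=\sigma^i\psi/|\sigma^i\psi|_m$ and $y=u/|\sigma^i\psi|_m$ whenever $|\sigma^i\psi|_m>0$. Together with Lemma \ref{lem:jump} and \eqref{ci}, this gives
\[
Ef(\bX/u)=(\Lambda_u^+)^{[p]}(f)+o(H(u)).
\]
If $p=1/2$, then $\mu$ is symmetric. Otherwise $\nu=(p\mu-(1-p)\check\mu)/(2p-1)$ satisfies $\nu(f)=\lim\Lambda_u^+(f)/H(u)\ge0$ on $\F$. So $\nu$ is a tail measure, and $\nu^{[p]}=\mu$.

(ii) Non-classical limits also arise from familiar coefficients. In the standard case let $E|Z|^\alpha<\infty$, and suppose that $\psi_0\neq0$ and
\[
\psi_j\sim cj^{-1/\alpha}\quad(c>0),\qquad \psi_{j+1}-\psi_j=O(j^{-1-1/\alpha}).
\]
For $1<\alpha<2$ this includes fractionally integrated noise with memory parameter $1-1/\alpha$. By (C4), $\psi$ is admissible, and $H/\Fb\to\infty$ since $\psi\notin\ell^\alpha$. As $i\to\infty$ we have $\sigma^i\psi/\psi_i\to\one$. So by (C3) and \eqref{fhat}, $Ef(Z\sigma^i\psi/u)/\Fb(u/\psi_i)\to\hat f(\one)$ uniformly in $u\ge1$. Lemma \ref{lem:jump} shows that the tail measure is $f\mapsto\hat f(\one)$. It is carried entirely by limit points missing from the cone generated by one innovation.

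The classical measure survives as a hidden limit. Let $\bC=\R\one$. If $f\in\F_m$ vanishes on $\bC^r$, then $f(\bx)=0$ whenever $|\bx-x_0\one|_m\le r/2$. By Potter's bounds, for some constants $c',C>0$ and all large $i$ and $u$,
\[
Ef(Z\sigma^i\psi/u)\le m\Fb(c'u\,i^{1+1/\alpha})\le Ci^{-1-\alpha/2}\Fb(u).
\]
Lemmas \ref{lem:test} and \ref{lem:jump} and dominated convergence give $P[\bX/u\in\cdot\,]/\Fb(u)\to\nu_\psi$ in $\M(\bS\setminus\bC)$.
\end{remark}

\subsection{Regular variation of all admissible moving averages}

For $u\ge1$ and $0<a\le1$ define
\[
r(u,a)=\frac{\Fb(u/a)}{\Fb(u)\Phi(a)},\qquad R(u)=\sup_{0<a\le1}r(u,a).
\]
By (C1),
\begin{equation}\label{rbound}
r(u,a)\le\min\{1/\Fb(u),\,1/\Fb(1/a)\}.
\end{equation}

\begin{theorem}\label{thm:rigid}
Assume {\rm(A1)}. Then $\bX$ is regularly varying for every admissible $\psi$ if and only if $R$ is bounded. More precisely:
\begin{itemize}
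\item[(i)] If $R$ is bounded, then every admissible $\psi$ belongs to $\ell^\alpha$, and $P[\bX/u\in\cdot\,]/\Fb(u)\to\nu_\psi$ in $\M(\bS\setminus\{\zero\})$.
\item[(ii)] If $R$ is unbounded, there is a single admissible $\psi$ such that every $\mu\in\T_p$ is the limit of the left side of \eqref{rv} along some sequence $u\to\infty$. There is also a non-negative admissible $\psi$ with this property for every $\mu\in\T_p^+$.
\end{itemize}
In the standard case, $R$ is bounded if and only if $\sup_{x,y\ge1}L(xy)/(L(x)L(y))<\infty$.
\end{theorem}

\begin{proof}
The last statement is immediate from (C4), and the first follows from (i) and (ii).

(i) Let $R\le B$. Letting $u\to\infty$ in $r(u,a)\le B$ gives $a^\alpha\le B\Phi(a)$ for $0<a\le1$, so $\psi\in\ell^\alpha$. Let $f\in\F_m$ and take $c_i$ as in \eqref{ci}. For all but finitely many $i$ we have $mc_i\le1$, and then
\[
Ef(Z\sigma^{-i}\psi/u)\le m\Fb(u/(mc_i))\le mB\,\Phi(mc_i)\Fb(u).
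\]
Since $\sum_i\Phi(mc_i)<\infty$, the result follows from Lemma \ref{lem:jump}, (C3) and dominated convergence.

(ii) Fix a sequence of pairs $(u,a)$ along which $r(u,a)\to\infty$. By \eqref{rbound}, $u\to\infty$ and $a\to0$ along it. Let $\phi_1,\phi_2,\dots$ be a list in which every rational word occurs infinitely often. For the second assertion, use only the non-negative ones.

We select pairs $(u_n,a_n)$ from our sequence and integers $N_n\ge1$ by induction, writing $h_n=N_n\Fb(u_n/a_n)$. At step $n$, first choose $\delta_n>0$ with
\begin{equation}\label{dn}
K(\phi_n)\delta_n\le2^{-n}\min\{1,h_1,\dots,h_{n-1}\}.
\end{equation}
For a pair with $\Phi(a_n)\le\delta_n$ we put $N_n=\lfloor\delta_n/\Phi(a_n)\rfloor$, so that
\[
N_n\Phi(a_n)\le\delta_n,\qquad h_n\ge\tfrac12\delta_n\,r(u_n,a_n)\Fb(u_n).
\]
Take the pair so far along the sequence that $u_n\ge n$ and
\begin{gather}
\big\|N_n\Lambda_{u_n}^{a_n\phi_n}/h_n-\nu_{\phi_n}\big\|_n\le1/n,\label{now}\\
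\Fb(u_n)+\sum_{j<n}N_j\big\|\Lambda_{u_n}^{a_j\phi_j}\big\|_n\le h_n/n.\label{past}
\end{gather}
This is possible by \eqref{word}; in particular, the left side of \eqref{past} is $O(\Fb(u_n))$ with a constant that does not depend on the pair.

Splice $N_1$ copies of $a_1\phi_1$, then $N_2$ copies of $a_2\phi_2$, and so on. The result is admissible by \eqref{word} and \eqref{dn}. For $f\in\F_m$ and $n\ge m$, we have $u_n/m\ge1$. Hence \eqref{fbound}, (C1) and \eqref{dn} give
\[
\sum_{j>n}N_j\Lambda_{u_n}^{a_j\phi_j}(f)\le m(2m+1)\sum_{j>n}N_jK(\phi_j)\Phi(a_j)\le m(2m+1)2^{-n}h_n.
\]
Combining this with \eqref{now}, \eqref{past} and Lemma \ref{lem:splice}, we obtain
\[
Ef(\bX/u_n)/h_n-\nu_{\phi_n}(f)\to0,\qquad f\in\F.
\]
Given $\mu$, Lemma \ref{lem:dense} provides $n_1<n_2<\cdots$ with $\|\nu_{\phi_{n_k}}-\mu\|_k\le1/k$. By Lemma \ref{lem:test}, $P[\bX/u_{n_k}\in\cdot\,]/h_{n_k}\to\mu$. As noted after \eqref{rv}, this implies $h_{n_k}\sim P[|X_0|>u_{n_k}]$.
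\end{proof}

\begin{remark}
(i) By Potter's bounds, $R$ is bounded if $\alpha>2$, since always $\Phi(a)\ge ca^2$ on $(0,1]$ for some $c>0$. It is also bounded if $\alpha>1$ and $EZ\ne0$, since then $\Phi(a)\ge ca$.

(ii) Theorems \ref{thm:all} and \ref{thm:rigid} divide the innovation laws into three classes. If $R$ is bounded, the limit always exists and is classical. If (U) holds, every member of $\T_p$ is a limit. For the remaining laws the limit may fail to exist, but it is classical when it does exist.

The third class is not empty. Note first that (U) forces $R(u)\to\infty$, because $\sum_j\Fb(u/a_j)/\Fb(u)\le R(u)\sum_j\Phi(a_j)$ when all $a_j\le1$. Now let $\alpha=2$, let $Z$ be symmetric, and let $\log L(x)=(\sin t-3)t$ for large $x$, where $t=\log\log x$. The variance is finite, so $\Phi(a)\asymp a^2$ and $R(u)\asymp\sup_{y\ge u}L(y)/L(u)$. This function is unbounded. It does not tend to infinity, because $L(x)\to0$.

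(iii) We have thus an explicit necessary condition for (U), and an explicit sufficient one in Theorem \ref{thm:all}. We do not have a simpler form of (U) itself that covers all oscillating $L$.
\end{remark}

\subsection{Point process limits with prescribed clusters}

A tail measure describes windows of fixed length and does not by itself determine the extremes of a long sample. We now use the gaps in \eqref{splice} to control these as well.

Let $\bQ$ be a random element of $\bS$ with $E\sum_l|Q_l|^\alpha=1$. Let $(\tau_i,Y_i)$ be the points of a Poisson process on $[0,1]\times(\R\setminus\{0\})$ with mean measure $\ud\tau\times\nu_\alpha^{[p]}$. Let $\bQ_i$ be i.i.d.\ copies of $\bQ$, independent of these points. We write $\epsilon_x$ for the point mass at $x$.

\begin{theorem}\label{thm:pp}
Assume {\rm(A1)} and {\rm(U)}. There is an admissible $\psi$, non-negative if $\bQ$ is, with the following properties. The process $\bX$ is regularly varying with tail measure $E\nu_{\bQ}$. If $nP[|X_0|>b_n]\to1$, then for every $M\ge0$,
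\begin{equation}\label{pp}
\sum_{k=1}^n\epsilon_{(k/n,\;b_n^{-1}(X_k,\dots,X_{k+M}))}\Rightarrow\sum_i\sum_{l\in\bbZ}\epsilon_{(\tau_i,\;Y_i(Q_{i,l},\dots,Q_{i,l+M}))}
\end{equation}
as point processes restricted to $[0,1]\times([-\infty,\infty]^{M+1}\setminus\{0\})$, with the vague topology.
\end{theorem}

\begin{remark}
In \cite[Theorem 2.4]{dr85} the limit has this form with $\bQ$ a deterministic multiple of $\psi$. To obtain a random $\bQ$ we place the words very far apart. Apart from a negligible initial segment of the filter, each innovation then reaches a sample of size $n$ through at most one word.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:pp}]
\emph{Step 1: the words.} Define $\bQ^m$ by
\[
Q_l^m=\operatorname{sgn}(Q_l)\big(m\wedge2^{-m}\lfloor2^m|Q_l|\rfloor\big)I\{|l|\le m\}.
\]
It takes finitely many values, $|Q_l^m|\le|Q_l|$, and $\bQ^m\to\bQ$. Let $\W_m$ be the list of words $P[\bQ^m=\mathbf q]^{1/\alpha}\mathbf q$, where $\mathbf q$ runs over the non-zero values of positive probability. By homogeneity, \eqref{fhat} and dominated convergence,
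\[
\sum_{\phi\in\W_m}\hat f(\phi)=E\hat f(\bQ^m)\to E\hat f(\bQ),\qquad f\in\F.
\]
Take $(a_j)$ from (U). Choose $J_1<J_2<\cdots$ so that $\sum_{\phi\in\W_m}K(\phi)\sum_{j\ge J_m}\Phi(a_j)\le2^{-m}$ and so that, whenever $j\ge J_m$ and $y\ge1/a_j$,
\begin{gather*}
\sup_{f\in\F_m}\Big|\sum_{\phi\in\W_m}\frac{Ef(Z\phi/y)}{\Fb(y)}-E\hat f(\bQ^m)\Big|\le\frac1m,\\
\sum_{\phi\in\W_m}\Fb(y/|\phi_l|)\le2\Fb(y)E|Q_l|^\alpha\qquad\text{for all }l.
\end{gather*}
This is possible by (C3) and (A1), since only finitely many $\phi_l$ are non-zero. List the words $a_j\phi$, for $m\ge1$, $J_m\le j<J_{m+1}$ and $\phi\in\W_m$, as $\bw_1,\bw_2,\dots$. They satisfy the hypothesis of Lemma \ref{lem:splice}.

Let $h(u)=\sum_{j\ge J_1}\Fb(u/a_j)$. This function is regularly varying, and $\Fb=o(h)$. Put $y=u/a_j$ in the last two displays and sum over $j$. Since finitely many indices $j$ contribute only $O(\Fb(u))$, the first one gives
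\begin{equation}\label{clu}
\frac1{h(u)}\sum_{s\ge1}Ef(Z\bw_s/u)\to E\hat f(\bQ),\qquad f\in\F.
\end{equation}
For fixed $m$ and large $u$ we have $h(u/m)\le2m^\alpha h(u)$. The second display then gives, for all $l$,
\begin{equation}\label{beta}
\sum_{s\ge1}P\big[|Z\sigma^l\bw_s|_m>u/m\big]\le\beta_lh(u),\qquad\beta_l:=4m^\alpha\sum_{|k|\le m}E|Q_{l+k}|^\alpha .
\end{equation}
Note that $\sum_l\beta_l<\infty$. Apply \eqref{clu} to $f\circ\sigma^l$ and sum over $l$, using \eqref{beta} for domination. By Lemma \ref{lem:splice}, whatever gaps $\gamma_s\to\infty$ are used,
\[
Ef(\bX/u)/h(u)\to E\nu_{\bQ}(f),\qquad f\in\F.
\]
So $\bX$ has tail measure $E\nu_{\bQ}$, and $P[|X_0|>u]\sim h(u)$. All sequences $b_n$ allowed in the theorem are asymptotically equivalent. We may therefore fix one with $nh(b_n)\to1$ before choosing the gaps.

\emph{Step 2: the gaps.} Since $n\Fb(b_n)\to0$, for each fixed $s\ge1$ we have
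\[
\delta_n(s):=n\sum_{s'=0}^s\sum_lP[|Zw_{s',l}|>b_n/s]\to0.
\]
Hence there are positive integers $s_n\to\infty$ with $\delta_n(s_n)\to0$. Splice the words with the gaps
\[
\gamma_s=s+2\max\{n:s_n<s\},\qquad\max\emptyset=0.
\]
For every $n$, each word with $s>s_n$ is then flanked by at least $2n$ zeros on both sides.

\emph{Step 3: reduction to independent terms.} Let $g$ be a function on $[0,1]\times\bS$ such that, for some $m$, $g(\tau,\cdot)\in\F_m$ for all $\tau$ and $|g(\tau,\bx)-g(\tau',\bx)|\le m|\tau-\tau'|$. Put $S_n=\sum_{k=1}^ng(k/n,\sigma^k\bX/b_n)$. We shall prove that
\begin{equation}\label{laplace}
Ee^{-S_n}\to\exp\Big\{-\int_0^1\!\!\int E\Big[1-e^{-\sum_lg(\tau,z\sigma^l\bQ)}\Big]\,\nu_\alpha^{[p]}(\ud z)\,\ud\tau\Big\}.
\end{equation}
This suffices. Indeed, on finite points, any non-negative continuous function with compact support in the state space of \eqref{pp} is a uniform limit of such functions $g$ supported in a common compact set. The mean number of points in that set stays bounded. So \eqref{laplace} gives convergence of the Laplace functionals in \eqref{pp}.

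By stationarity and Lemma \ref{lem:jump}, $E|S_n-\sum_iU_{n,i}|=o(n\Fb(b_n))\to0$, where
\[
U_{n,i}=\sum_{k=1}^ng(k/n,Z_i\sigma^{k-i}\psi/b_n).
\]
This variable involves only the $\psi_j$ with $j\in D_i=[1-i-m,\,n-i+m]$. Let $n\ge2m$ be so large that $s_n\ge m$. Then $D_i$ contains at most $2n$ integers.

Consider first the indices $i$ for which $D_i$ meets the support of no summand of \eqref{splice} with $s>s_n$. By \eqref{fbound}, the probability that $U_{n,i}\ne0$ for some such $i$ is at most $(2m+1)\delta_n(s_n)$, which tends to zero.

For any other $i$, Step 2 shows that $D_i$ meets the support of exactly one summand, say the $s$-th, and $s>s_n$. In $U_{n,i}$ we may then replace $\sigma^{k-i}\psi$ by $\sigma^{k-v}\bw_s$, where $v=i+t_s$. Distinct pairs $(s,v)$ obtained in this way come from distinct $i$. So the sum of these $U_{n,i}$ has the same law as the part with $s>s_n$ of
\[
V_n=\sum_{s\ge1}\sum_{v\in\bbZ}\sum_{k=1}^ng(k/n,Z_{s,v}\sigma^{k-v}\bw_s/b_n),
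\]
where the $Z_{s,v}$ are i.i.d.\ copies of $Z$. The pairs $(s,v)$ with $s>s_n$ which are not obtained in this way contribute zero. The part of $V_n$ with $s\le s_n$ is non-zero with probability at most $(2m+1)\delta_n(s_n)$. Therefore $Ee^{-S_n}-Ee^{-V_n}\to0$.

\emph{Step 4: the Poisson limit.} For $\ell\ge1$ let
\[
G_\ell(\tau,\bx)=\sum_{|l|\le\ell}g(\tau,\sigma^l\bx),\qquad V_n^\ell=\sum_{s\ge1}\sum_{v=1}^nG_\ell(v/n,Z_{s,v}\bw_s/b_n).
\]
Index the terms of both $V_n$ and $V_n^\ell$ by $(s,v,l)$, with $l=k-v$ in $V_n$. Each term is at most $m$ and vanishes unless $|Z_{s,v}\sigma^l\bw_s|_m>b_n/m$. For $|l|>\ell$ there are $n$ values of $v$, all in $V_n$. For $|l|\le\ell$, at most $2\ell$ values of $v$ occur in only one of the two sums, and for the others the time arguments differ by at most $\ell/n$. By \eqref{beta},
\begin{equation}\label{trunc}
\limsup_{n\to\infty}E|V_n-V_n^\ell|\le m\sum_{|l|>\ell}\beta_l.
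\end{equation}

Let $f_\tau=1-e^{-G_\ell(\tau,\cdot)}$, which belongs to $\F$. By independence,
\[
Ee^{-V_n^\ell}=\prod_{s\ge1}\prod_{v=1}^n(1-\kappa_{s,v}),\qquad\kappa_{s,v}=Ef_{v/n}(Z\bw_s/b_n).
\]
By \eqref{beta}, the functions $\tau\mapsto n\sum_sEf_\tau(Z\bw_s/b_n)$ are uniformly bounded and uniformly Lipschitz for large $n$. By \eqref{clu} they converge to $E\hat f_\tau(\bQ)$ pointwise, and hence uniformly. Thus $\max\kappa_{s,v}=O(1/n)$ and $\sum\kappa_{s,v}\to\int_0^1E\hat f_\tau(\bQ)\,\ud\tau$, so that
\[
Ee^{-V_n^\ell}\to\exp\Big\{-\int_0^1E\hat f_\tau(\bQ)\,\ud\tau\Big\}.
\]
Let $\ell\to\infty$. Monotone convergence and \eqref{trunc} give \eqref{laplace}.
\end{proof}

Under the summability condition of \cite{dr85} and for $\alpha<2$, the sample autocorrelation
\[
\hat\rho_n(j)=\sum_{k=1}^nX_kX_{k+j}\Big/\sum_{k=1}^nX_k^2
\]
converges in probability to the constant $\sum_l\psi_l\psi_{l+j}/\sum_l\psi_l^2$. The truncation argument of \cite{dr85,dm} now shows that this can fail for a convergent moving average.

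\begin{corollary}\label{cor:acf}
Assume {\rm(A1)}, {\rm(U)} and $\alpha<2$. For the process of Theorem \ref{thm:pp} and every $j\ge1$,
\[
\hat\rho_n(j)\Rightarrow\frac{\sum_iY_i^2\sum_lQ_{i,l}Q_{i,l+j}}{\sum_iY_i^2\sum_lQ_{i,l}^2}.
\]
In particular, there is a non-negative admissible $\psi$ for which $\hat\rho_n(1)\Rightarrow\zeta_2/(\zeta_1+2\zeta_2)$, where $\zeta_1,\zeta_2$ are i.i.d.\ positive $\alpha/2$-stable random variables.
\end{corollary}

\begin{proof}
Use \eqref{pp} with $M=j$. Sum $x_0^2$ and $x_0x_j$ over the points with $|x_0|\vee|x_j|>\vep$. This pair of functionals is almost surely continuous at the limit process, which has no points with an infinite coordinate or with $|x_0|\vee|x_j|=\vep$. Since $2|x_0x_j|\le x_0^2+x_j^2$, the omitted points contribute to either sum an amount whose mean absolute value is at most
\[
nb_n^{-2}E[X_0^2\,I\{|X_0|\le\vep b_n\}]\to\frac\alpha{2-\alpha}\vep^{2-\alpha},
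\]
by Karamata's theorem. The right side is also a bound for the omitted points of the limit process. Letting $\vep\to0$ gives joint convergence of the numerator and denominator of $\hat\rho_n(j)$, each divided by $b_n^2$. The limiting denominator is finite. It is also positive, because infinitely many $\bQ_i$ are non-zero.

For the last claim let $\bQ$ equal $c\be_0$ or $c(\be_0+\be_1)$ with probability $1/2$ each, where $c^\alpha=2/3$. Let $\zeta_1$ and $\zeta_2$ be the sums of $Y_i^2$ over the clusters of the first and second kind.
\end{proof}

\end{document}
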